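# A nearly linear randomized algorithm for restoring stability in non-expansive networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given for networks of non-expansive boolean gates of bounded size. Started from any assignment, with the list of links that the assignment violates, it finds a stable configuration, if there is one, in expected time $O(D\log^2 D)$, where $D$ is the distance to the nearest stable configuration. Started at random, it evaluates a network of $m$ gates and describes all its stable configurations in expected time $O(m\log m)$. The previous bound was quadratic. The algorithm also decides whether a non-expansive mapping of $\{0,1\}^n$ has a fixed point, and finds one if so, with $O(n\log n)$ expected queries. Given a matching and its blocking pairs, it finds a stable matching, if there is one, in expected time nearly linear in the rank distance to the nearest one.

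*Keywords:* Non-expansive networks; Fixed points; Randomized algorithms; Stable matching

## 1. Introduction

This paper concerns the following question. A network of non-expansive gates is in a configuration that differs from some unknown stable configuration in $D$ links. Can stability be restored in time close to $D$, however large the network is? The difficulty is that a violated link may already have its correct value. Changing it can then start a long chain of changes leading away from the nearby solution.

We show that for gates of bounded size, given the list of violated links, expected time $O(D\log^2D)$ suffices. For monotone gates the bound is $O(D\log D)$. The configuration found is stable, but need not be the nearest one. Throughout, $\log x$ stands for $\max(1,\log_2x)$.

The method also improves the bounds for networks about which nothing is known in advance. Mayr and Subramanian [12] solved the stability problem in linear time for the subclass of scatter-free gates. For general non-expansive gates of bounded size, Feder [5] showed that evaluation and stability take quadratic time, and Feder, Megiddo and Plotkin [6] obtained parallel time $O(\sqrt m\log^3m)$ on $m^3$ and $m^4$ processors, respectively, where $m$ is the number of gates. We solve both problems in expected sequential time $O(m\log m)$. For a non-expansive mapping of $\{0,1\}^n$ given as a black box, we find a fixed point, or show that none exists, with $O(n\log n)$ expected queries. This is optimal within a factor of $O(\log n)$.

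We know of no earlier subquadratic bound for any of these three problems. Recent work on $\ell_1$-contractions of $[0,1]^n$ concerns approximate, fractional fixed points. It gives a query bound quadratic in $n$ [11] and a polynomial-time algorithm [4].

For stable matching, $D$ measures the total change in the ranks of partners, and the violations are the blocking pairs. Satisfying random blocking pairs leads to a stable marriage [15], but can take exponential time [1]. The problem of finding a stable matching that shares many pairs with a given one is studied in [3]. Our aim is instead to bound the running time by the amount of change required, in the spirit of [14].

Apart from its treatment of odd cycles, the algorithm numbers the links at random and always flips the violated link with the largest number. This is Murty's pivot rule [13] with a random order, which has been studied for linear complementarity problems [7]. We use backwards analysis [17] and counting arguments of the kind found in [8]. These apply because the projections introduced by Feder do not depend on the history of the computation. Invariant cubes go back to Bandelt and van de Vel [2] and Feder [5], and our odd cycles play the part of the odd parties of Tan [19] in the roommates problem.

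Section 2 recalls networks and projections from [5, 6]. Section 3 shows how to maintain cycles while links are flipped. The algorithm and its analysis are in Section 4. Section 5 passes from one stable configuration to all of them, and Section 6 treats stable matching.

## 2. Networks and projections

For a boolean assignment $x$ and a set $X$ of coordinates, $x_X$ is the restriction of $x$ to $X$, and $x\oplus X$ is obtained by complementing, or *flipping*, the coordinates in $X$. We write $x\oplus i$ for $x\oplus\{i\}$. Between sets, $\oplus$ is symmetric difference. The Hamming distance is denoted by $d$.

A *gate* is a mapping $g$ from assignments on a set of inputs to assignments on a set of outputs. It is *non-expansive* if $d(g(x),g(y))\le d(x,y)$ for all $x,y$. In a *network*, each coordinate is an input of at most one gate and an output of at most one gate. Coordinates that are both are *links*. The others are the inputs and outputs of the network.

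We fix the values of the network inputs. Let $L$ be the set of links, $n=|L|$, and let $O$ be the set of network outputs. Evaluating all the gates once gives a mapping
$$f:\{0,1\}^L\to\{0,1\}^{L\cup O},$$
which is non-expansive when the gates are. Put $h(x)=f(x)_L$. A link $i$ is *violated* by $x$ if $h(x)_i\ne x_i$, and $V(x)$ is the set of violated links. The *stable configurations* correspond to the fixed points of $h$. We call the network *monotone* if $h$ becomes order-preserving after the meanings of 0 and 1 are exchanged on some of the links.

We use two models. In the *query model*, $f$ is an arbitrary non-expansive mapping and we count its evaluations. A *bounded network* consists of $m$ non-expansive gates, each with at most a fixed number of inputs and outputs. It is stored in the memory of a unit-cost RAM, with a table for each gate and pointers between links and gates, and we count time. Random integers can be drawn at unit cost.

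Cutting the links of a set $S$ turns each of them into an input and an output. The following is the convergence lemma of [5] (see [6, Lemma 3.1]), applied to the cut network.

**Lemma 2.1.** *Let $S\subseteq L$ and $u\in\{0,1\}^S$. The assignment $f(uv)_{S\cup O}$ is the same for all periodic points $v$ of the mapping $v\mapsto f(uv)_{L\setminus S}$. If it is denoted by $f_S(u)$, then $f_S$ is non-expansive.*

**Proof.** Let $(v_t)$ and $(v'_t)$ be periodic orbits for $u$ and $u'$, with a common period $p$. Let $y_t$ and $y'_t$ be the corresponding values of $f$ on $S\cup O$. Then
$$d(v_{t+1},v'_{t+1})+d(y_t,y'_t)\le d(u,u')+d(v_t,v'_t).$$
Summing over a period gives $\sum_t d(y_t,y'_t)\le p\,d(u,u')$. The case $u=u'$ proves the first assertion, and the second then follows. □

We call $f_S$ the *projection* on $S$. To *evaluate* the network is to compute $f_\emptyset$, the output to which it converges.

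## 3. Rigid cubes

The algorithm will hold some links at their initial values. The rest of the network may then have no stable configuration, even when the whole network has one. We therefore work with cubes in place of single assignments.

### 3.1. Cubes and cycles

A *cube* $Q\subseteq\{0,1\}^L$ is specified by a set $H$ of *free* links and a value $Q_i$ for every other link. It is *invariant* if $h(Q)\subseteq Q$.

**Lemma 3.1.** *Every invariant cube contains an assignment that minimizes $|V(x)|$ over $\{0,1\}^L$.*

**Proof.** Given $x$, let $p$ and $p'$ be the points of the cube $Q$ nearest to $x$ and $h(x)$. Since $h(p)\in Q$,
$$d(h(x),Q)+d(p',h(p))=d(h(x),h(p))\le d(x,p)=d(x,Q).$$
Counting the free links and the other links separately, we get
$$d(x,h(x))\ge d(p,p')+d(x,Q)-d(h(x),Q)\ge d(p,p')+d(p',h(p))\ge d(p,h(p)).\qquad\square$$

**Definition 3.2.** A cube $Q$ is *rigid* if there are a permutation $\sigma$ of $H$ and bits $s_i$ such that
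$$f(q)_{\sigma(i)}=q_i\oplus s_i\qquad(q\in Q,\ i\in H).$$
A cycle $Z$ of $\sigma$ is *odd* or *even* according to the parity of $\sum_{i\in Z}s_i$.

A single assignment is a rigid cube. In any rigid cube, flipping $i\in H$ changes the coordinate $\sigma(i)$ of $f$, and therefore no other. Thus, for $j\notin H$, the value $f(q)_j$ is the same for all $q\in Q$. We denote it by $f(Q)_j$ and put
$$V(Q)=\{j\in L\setminus H: f(Q)_j\ne Q_j\}.$$

**Lemma 3.3.** *If $Q$ is rigid and $V(Q)\subseteq S\subseteq L\setminus H$, then $f_S(Q_S)=f(Q)_{S\cup O}$.*

**Proof.** For $u=Q_S$, the mapping in Lemma 2.1 sends $\{q_{L\setminus S}:q\in Q\}$ into itself. So this set contains a periodic point. □

Let $Z$ be a cycle, and let values $x_i$ be given on a non-empty set $T\subseteq Z$. To *fix* $Z$ from these values is to extend them around $Z$ by the rule $x_{\sigma(i)}=x_i\oplus s_i$, for $\sigma(i)\notin T$, and to restrict $Q$ accordingly. The result is a rigid cube with free set $H\setminus Z$. Its new violated links lie in $T$, and their number has the parity of $Z$. In particular, fixing from one link $j$ creates no violation if $Z$ is even, and violates only $j$ if $Z$ is odd.

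**Proposition 3.4.** *Let $Q$ be rigid with $V(Q)=\emptyset$, and obtain $x$ by fixing each cycle from one link. Then $x$ has the fewest violated links of any assignment, and $f(x)_O=f_\emptyset$.*

**Proof.** The cube $Q$ is invariant. By parity, each of its points violates a link on every odd cycle, while $x$ violates one link on each odd cycle and no others. Apply Lemmas 3.1 and 3.3. □

### 3.2. Flipping a link

Let $Q$ be rigid and $w\in L\setminus H$. We label the points $q\in Q$ by $y=f(q)_H$; this is a bijection from $Q$ to $\{0,1\}^H$. Define a set $c(y)$ of at most one coordinate by
$$f(q\oplus w)=f(q)\oplus c(y).$$

**Lemma 3.5.** *One of the following holds.*

(i) (*Pass*) *The function $c$ has a constant value $J$, disjoint from $H$.*

(ii) (*Fold*) *For some $j\in H$ and some bit $\beta$, we have $c(y)=\{j\}$ whenever $y_j=\beta$.*

(iii) (*Twist*) *For some distinct $j,j'\in H$ and some bit $\beta$, we have $c(y)=\{j\}$ if $y_j\oplus y_{j'}=\beta$, and $c(y)=\{j'\}$ otherwise.*

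*The case and its parameters can be found from four values of $c$.*

**Proof.** If $y$ and $y'$ differ on the set $E$, non-expansiveness gives $|E\oplus c(y)\oplus c(y')|\le|E|$. Hence
$$c(y)\ne c(y')\quad\Longrightarrow\quad c(y)\cup c(y')\text{ contains a coordinate where } y \text{ and } y' \text{ differ}.\tag{1}$$

Call a non-empty set of the form $\{y:y_j=\beta,\ c(y)=\{j\}\}$, with $j\in H$, a *piece of direction $j$*. We claim that if $P$ is such a piece, $j'\ne j$, and $P\oplus j'\ne P$, then the coordinate $j'$ is constant on $P$, and $P\oplus j'$ lies in a piece of direction $j'$.

To see this, take $y\in P$ with $y\oplus j'\notin P$. By (1), $c(y\oplus j')=\{j'\}$. Any $v\in P$ agrees with $y\oplus j'$ at $j$, so by (1) it differs from it at $j'$. Thus $v_{j'}=y_{j'}$ for all $v\in P$. It follows that $v\oplus j'\notin P$, and (1) gives $c(v\oplus j')=\{j'\}$. This proves the claim.

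If there is no piece, then (1) gives (i). Otherwise, let $P$ be a largest piece and $j$ its direction. If $P\oplus j'=P$ for all $j'\ne j$, we have (ii). Suppose then that $P\oplus j'\ne P$ for some $j'\ne j$. Three applications of the claim, with the maximality of $P$, show in turn that
$$P\oplus j',\qquad P\oplus j'\oplus j,\qquad P\oplus j$$
are pieces of directions $j'$, $j$ and $j'$. The last of these determines $j'$ uniquely. So $P$ is preserved by flipping any coordinate other than $j$ and $j'$. The four pieces therefore cover $\{0,1\}^H$, and (iii) holds.

To find the case, evaluate $c$ at a point and at its complement. Case (i) holds exactly when neither value meets $H$. For each of these two points $y$ with $c(y)=\{j\}\subseteq H$, also evaluate $c$ at $y^*=y\oplus(H\setminus\{j\})$.

Suppose that $c(y^*)=\{j\}$. A point $v$ with $v_j=y_j$ and $c(v)\neq\{j\}$ would have to differ from both $y$ and $y^*$ at the coordinate in $c(v)$, by (1). This is impossible, so (ii) holds with $\beta=y_j$. Conversely, in case (ii) one of the two original points has $y_j=\beta$, and its test succeeds. In the remaining case (iii), $c(y)$ and $c(y^*)$ give $j$ and $j'$, and $\beta=y_j\oplus y_{j'}$. □

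We now describe the effect of flipping a violated link $w$ in each case.

In a pass, $Q\oplus w$ is rigid with the same $\sigma$ and $s$. Its set of violated links is $V(Q)\oplus\{w\}\oplus(J\cap L)$.

In a twist, flipping $w$ replaces $(y_j,y_{j'})$ by $(y_{j'}\oplus\beta\oplus1,\ y_j\oplus\beta)$ and changes no other coordinate of $f$. So $Q\oplus w$ is rigid after two entries of $\sigma$ and of $s$ are updated. Its set of violated links is $V(Q)\setminus\{w\}$.

In a fold, we first fix the cycle $Z$ through $j$ from the value $1-\beta$ at $j$. If $Z$ is even, we get a smaller rigid cube with the same violated links, and can apply the lemma again. If $Z$ is odd, then $j$ becomes violated, so $f(q)_j=\beta$ throughout the smaller cube. Flipping $w$ now changes $f$ only at $j$. The result is rigid, and its set of violated links is $V(Q)\setminus\{w\}$.

### 3.3. Closing a cycle

A sequence of passes may bring a violation back to a link that it has already visited. Some of the links on this round trip can then be made free.

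**Lemma 3.6.** *Let $Q$ be rigid, let $w_1,\dots,w_r$ be distinct links outside $H$, and put $w_{r+1}=w_1$. Suppose that*
$$f(q\oplus\{w_p,\dots,w_r\})=f(q)\oplus\{w_{p+1},\dots,w_{r+1}\}\qquad(q\in Q,\ 1\le p\le r),\tag{2}$$
*and that $w_1$ is the only one of these links in $V(Q)$. Then there is a set $Z\subseteq\{w_1,\dots,w_r\}$, containing $w_1$, such that freeing $Z$ gives a rigid cube. This cube has $Z$ as an additional odd cycle, and its set of violated links is $V(Q)\setminus\{w_1\}$. Given the values of $f$ on $Q$, the cycle can be found with $|Z|$ evaluations.*

**Proof.** Let $W=\{w_1,\dots,w_r\}$, $q\in Q$ and $X\subseteq W$. The point $f(q\oplus X)$ is within distance $|X|$ of $f(q)$, and within distance $|W|-|X|$ of $f(q\oplus W)=f(q)\oplus W$. Therefore
$$f(q\oplus X)=f(q)\oplus\psi(X),\qquad\psi(X)\subseteq W,\quad|\psi(X)|=|X|.$$
Since $\psi$ is non-expansive and preserves size, it preserves inclusion. Moreover, $\psi$ does not depend on $q$. Indeed, flipping $i\in H$ changes $f(q\oplus X)$ at $\sigma(i)\notin W$, and hence nowhere else.

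Write $\psi(\{i\})=\{\pi(i)\}$. By (2), $\pi(w_p)\in\{w_{p+1},\dots,w_{r+1}\}$. So the orbit of $w_1$ under $\pi$ moves forward through the list until it returns to $w_1$. Let $Z$ be this orbit, which is traced with one evaluation per link.

For $X\subseteq Z$, the set $\psi(X)$ contains $\pi(X)$ and has the same size, so the two are equal. Hence freeing $Z$ gives a rigid cube, with $\sigma(i)=\pi(i)$ and $s_i=Q_i\oplus f(Q)_{\pi(i)}$ for $i\in Z$. The coordinates of $f$ outside $H\cup Z$ keep their values. Finally, $\sum_{i\in Z}s_i\equiv|V(Q)\cap Z|=1\pmod 2$. □

## 4. Releasing links in random order

### 4.1. The algorithm

Let $z\in\{0,1\}^L$ be the initial assignment. Choose a uniformly random numbering $e_1,\dots,e_n$ of the links, and put $F_k=\{e_1,\dots,e_k\}$. Start with $Q=\{z\}$ and perform the stages $k=n,n-1,\dots,1$. At the start of stage $k$ the following will hold:
$$Q\text{ is rigid},\qquad V(Q)\subseteq F_k\subseteq L\setminus H,\qquad Q_{F_k}=z_{F_k}.\tag{3}$$
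Stage $k$ releases $e_k$. If $e_k\notin V(Q)$, nothing is done and the stage is *idle*. Otherwise, put $w=e_k$ and proceed as follows.

1. Apply Lemma 3.5 to $Q$ and $w$.
2. For a fold, fix the cycle through $j$ from the value $1-\beta$ at $j$. If the cycle is even, return to Step 1. If it is odd, flip $w$ and end the stage.
3. For a twist, flip $w$, update $\sigma$ and $s$, and end the stage.
4. For a pass, flip $w$. If $J\subseteq F_{k-1}\cup O$, end the stage. Otherwise, let $w$ be the link in $J$. If it has not yet been flipped in this stage, return to Step 1.
5. Let $w_1=w,w_2,\dots,w_r$ be the links flipped in this stage from $w$ onwards, in order. Free the cycle given by Lemma 3.6 and end the stage.

After the last stage, fix each remaining cycle from one link and return the resulting assignment.

**Proposition 4.1.** *The algorithm returns an assignment $x$ with the fewest violated links, and $f(x)_O=f_\emptyset$. If it performs $N$ flips, it makes at most $9N+1$ queries. In a bounded network, the non-idle stages and the final fixing take time $O(N)$.*

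**Proof.** By Section 3.2, whenever Step 1 or Step 5 is reached, $Q$ is rigid and $V(Q)\setminus F_{k-1}=\{w\}$. No link of $F_{k-1}$ is flipped or freed.

At Step 5, the only earlier operations in the stage are passes and fixings of even cycles. So $Q\oplus\{w_p,\dots,w_r\}$ lies in the cube in which $w_p$ was flipped, and throughout that cube the flip changed $f$ exactly at $w_{p+1}$. Adding these changes gives (2), so Lemma 3.6 applies.

Every way of ending a stage thus restores (3) for $k-1$. A stage does end, since it flips each link at most once and every fixing decreases $H$. After the last stage $V(Q)=\emptyset$, and Proposition 3.4 applies.

A link is freed only in a stage in which it was flipped, and is fixed only after being freed. So, counted with multiplicity, at most $N$ links are freed and at most $N$ are fixed. Step 1 is therefore executed at most $2N$ times. After the initial query $f(z)$, the values of $f$ on the current cube are always known from the updates in Section 3. This gives at most $1+4\cdot2N+N$ queries.

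In a bounded network, the effect of flipping a link depends only on the gate that reads it. We store the values, $\sigma$, $\sigma^{-1}$ and $s$ at the links. Each evaluation in Lemmas 3.5 and 3.6 then takes constant time, and fixing a cycle takes time proportional to its length. □

The random numbering matters. On a path of identity gates, numbered from input to output and with all links initially violated, the algorithm performs $n(n+1)/2$ flips.

### 4.2. Flips and projections

**Definition 4.2.** Let $S\subseteq L$ and $u\in\{0,1\}^S$. A link $e\in S$ is *active* in $(S,u)$ if $f_S(u)_e\ne u_e$. A link $w\in S$ is the *successor* of $e$ if $f_S(u\oplus e)_w\ne f_S(u)_w$. A pair $(e,w)$ of distinct links is *critical* if $e$ is active and $w$ is its successor.

By Lemma 2.1, a link has at most one successor. So there are no more critical pairs than active links. Also, by (3) and Lemma 3.3, the set $V(Q)$ at the start of stage $k$ is exactly the set of links active in $(F_k,z_{F_k})$.

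The next lemma charges each flip to an event that makes no reference to the earlier stages.

**Lemma 4.3.** *Suppose that stage $k$ flips a link $w\ne e_k$, whose value before the flip is $b$. Let $S=F_k\cup\{w\}$, and let $u$ agree with $z$ on $F_k$ and have $u_w=b$. Then $(e_k,w)$ is critical in $(S,u)$.*

**Proof.** Let $Q'$ be the cube when Step 1 is first reached with this $w$. It is rigid, $Q'_S=u\oplus e_k$, and $w\in V(Q')\subseteq S$. Lemma 3.3 gives $f_S(u\oplus e_k)_w\ne b$.

Up to that moment the stage has only made passes, which preserve $\sigma$ and $s$, and fixed even cycles. Fix the same cycles, with the same values, in the cube with which the stage began. This creates no violations. We obtain a rigid cube $Q''$ with $Q''_S=u$ and $e_k\in V(Q'')\subseteq F_k$. By Lemma 3.3, $e_k$ is active in $(S,u)$ and $f_S(u)_w=b$. □

We shall combine this with the following symmetry. Let $k<n$, and choose $w$ uniformly from $L\setminus F_k$. Then $S=F_k\cup\{w\}$ is a uniformly random set of $k+1$ links. Given $S$, the pair $(e_k,w)$ is uniform among its $(k+1)k$ ordered pairs of distinct links. Let $\alpha(S)$ be the number of links active in $(S,z_S)$. For every $z$ we obtain
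$$\mathbf E\,\bigl|\{w\notin F_k:(e_k,w)\text{ is critical in }(F_k\cup\{w\},z_{F_k\cup\{w\}})\}\bigr|\le\frac{n-k}{(k+1)k}\,\mathbf E\,\alpha(F_{k+1}).\tag{4}$$

### 4.3. Starting at random

Let $z$ be uniformly random and independent of the numbering. Since $\alpha(F_{k+1})\le k+1$, the right side of (4) is at most $(n-k)/k$.

To apply Lemma 4.3 we allow both values of $b$. The bit $z_w$ is uniform and independent of $F_k$, $e_k$ and $z_{F_k}$, so counting both values doubles the expected number of critical pairs. The expected number of flips in stage $k$, including that of $e_k$, is thus at most
$$1+\frac{2(n-k)}k\le\frac{2n}k.$$
Hence $\mathbf EN\le2n(1+\ln n)$. A bounded network has $n=O(m)$ links, and Proposition 4.1 gives the following result.

**Theorem 4.4.** *There is a randomized algorithm, always correct, that evaluates a non-expansive network and finds an assignment with the fewest violated links. In particular, it finds a stable configuration or reports that none exists. It makes $O(n\log n)$ expected queries in the query model, and takes expected time $O(m\log m)$ on a bounded network.*

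The query bound cannot be improved by more than a logarithmic factor.

**Proposition 4.5.** *Finding a fixed point of a non-expansive mapping of $\{0,1\}^n$ with probability at least $1/2$ requires $\Omega(n)$ queries, even if the mapping is known to have exactly one.*

**Proof.** For $a\in\{0,1\}^n$, let $h_a$ flip the first coordinate in which its argument differs from $a$, and let $h_a(a)=a$. In terms of the set of disagreements with $a$, this mapping deletes the least element. Adding one element to a set changes the result by at most one element, so $h_a$ is non-expansive. Its only fixed point is $a$.

Choose $a$ uniformly. After any sequence of queries, a prefix of $a$ is known and the rest is uniform. Each query lengthens the prefix by at most 2 in expectation. After at most $n/16$ queries, the prefix has length at least $n/2$ with probability at most $1/4$. The probability of naming $a$ is then at most $1/4+2^{-n/2}$. □

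### 4.4. Starting near a solution

Now let $z$ be given.

**Definition 4.6.** For an invariant cube $Q^*$, let $\Delta$ be the set of links that are free in $Q^*$ or have a value different from their value in $z$. Denote by $D$ the minimum of $|\Delta|$ over all invariant cubes.

The whole of $\{0,1\}^L$ is invariant, so $D$ is always defined. By Lemma 3.1, if a stable configuration exists, then $D$ is exactly the distance from $z$ to the nearest one. We fix $Q^*$ and $\Delta$ attaining the minimum. If $D=0$ then $z$ is stable, so assume that $D\ge1$.

**Lemma 4.7.** *For every $S\subseteq L$, we have $\alpha(S)\le2|S\cap\Delta|$.*

**Proof.** Let $u$ be the restriction to $S$ of a point of $Q^*$. The mapping in Lemma 2.1 sends $\{q_{L\setminus S}:q\in Q^*\}$ into itself. So $f_S(u)_S$ is also the restriction of a point of $Q^*$. Thus both $u$ and $f_S(u)_S$ are within distance $|S\cap\Delta|$ of $z_S$, and
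$$\alpha(S)\le d(f_S(z_S),f_S(u))+d(f_S(u)_S,z_S)\le2|S\cap\Delta|.\qquad\square$$

Call a flip *outward* if it changes a link $i$ from $z_i$ to $1-z_i$.

**Lemma 4.8.** *Stage $k$ is non-idle with probability at most $2D/n$. Its expected number of outward flips is at most $2D/k$.*

**Proof.** By Lemma 4.7, $\mathbf E\,\alpha(F_k)\le2Dk/n$. The stage is non-idle with probability $\mathbf E\,\alpha(F_k)/k$. Outward flips of links other than $e_k$ have $b=z_w$ in Lemma 4.3, so they are counted by (4). The total expectation is at most
$$\frac{2D}n+\frac{n-k}{(k+1)k}\cdot\frac{2D(k+1)}n=\frac{2D}k.\qquad\square$$

A link can also acquire the value $1-z_i$ when a cycle is fixed. To account for this we show that odd cycles are short. Let $\ell_k$ be the length of the longest odd cycle at the start of stage $k$, or 0 if there is none. Put $t=\lceil\log_2(4D)\rceil\ge2$.

**Lemma 4.9.** $(\mathbf E\,\ell_k^2)^{1/2}\le3tn/k$.

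**Proof.** Call $T\subseteq S$ a *loop of $S$* if it is a cycle of the successor relation in $(S,z_S)$ and contains an active link. Distinct loops of $S$ are disjoint, so there are at most $\alpha(S)\le2D$ of them.

Let $Z$ be an odd cycle at the start of stage $k$. We claim that every non-empty $T\subseteq Z$ is a loop of $S=F_k\cup T$. Fix $Z$ from arbitrary values on $T$. Lemma 3.3 applies to the resulting cube and $S$. Changing the value given to $i\in T$ changes $f$ at the next link of $T$ along $Z$, so that link is the successor of $i$. With the values $z_T$, some link of $T$ is violated because $Z$ is odd, and this link is active. This proves the claim.

There are at most $2D\binom n{k+t}$ pairs of disjoint sets $(F,T)$ such that $|F|=k$, $|T|=t$ and $T$ is a loop of $F\cup T$. Since $F_k$ is uniform,
$$\mathbf E\binom{\ell_k}t\le2D\binom n{k+t}\Big/\binom nk\le2D\Bigl(\frac nk\Bigr)^t\le\Bigl(\frac{2n}k\Bigr)^t.$$
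Every integer $\ell\ge0$ satisfies $(\ell/t)^t\le1+\binom\ell t$. Hence
$$(\mathbf E\,\ell_k^2)^{1/2}\le(\mathbf E\,\ell_k^t)^{1/t}\le t(1+2n/k)\le3tn/k.\qquad\square$$

**Theorem 4.10.** *Suppose that a bounded network and an assignment $z$ are in memory, and that the list $V(z)$ is given. An assignment with the fewest violated links, hence a stable configuration if one exists, can be found in expected time $O(D\log^2D)$. For monotone networks the expected time is $O(D\log D)$. The result is reported as a list of changes to $z$, and $D$ need not be known. The same bounds hold for the expected number of queries in the query model.*

**Proof.** Let $k_0=\lceil n/(4D)\rceil$, and consider first the stages $k\ge k_0$. Note that $\sum_{k=k_0}^n1/k\le1+\ln(4D)$.

Let $A$ be the number of outward flips in these stages. Let $R$ be the number of links fixed in them, counted with multiplicity. A flip that is not outward undoes an outward flip or a fixing of the same link. So there are at most $2A+R$ flips. By Lemma 4.8, $\mathbf EA=O(D\log D)$.

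A cycle is freed only at the end of a stage. It is odd, and it is still present at the start of the next non-idle stage. Therefore
$$R\le\sum_{k\ge k_0}\ell_kI_k,$$
where $I_k$ is the indicator that stage $k$ is non-idle.

The links $e_{k+1},\dots,e_n$ determine $F_k$ and $\ell_k$. Given these links, $e_k$ is uniform in $F_k$. So $I_k=1$ with conditional probability at most $2Y/k$, where $Y=|F_k\cap\Delta|$. The variable $Y$ is hypergeometric with mean $\mu=Dk/n\ge1/4$, and thus $\mathbf EY^2\le\mu+\mu^2\le5\mu^2$. By the Cauchy–Schwarz inequality and Lemma 4.9,
$$\mathbf E(\ell_kI_k)\le\frac2k\cdot\frac{3tn}k\cdot\frac{\sqrt5\,Dk}n\le\frac{14tD}k.$$
It follows that $\mathbf ER=O(D\log^2D)$.

In a monotone network $R=0$. Indeed, exchanging 0 and 1 on a link preserves the parity of every cycle, and an order-preserving $h$ has $s_i=0$ for all free links. So there are no odd cycles, and Step 5 is never reached.

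It remains to avoid any dependence on $n$. We draw the number of a link, without replacement, when it is first needed. With lazily initialized arrays this takes constant time per link. We skip idle stages by keeping $V(Q)$ in a heap ordered by number. A non-idle stage deletes $e_k$ and inserts or deletes at most one other link. So the heap never has more than $|V(z)|=\alpha(L)\le2D$ elements. By Lemma 4.8, the expected number of non-idle stages is at most $2D$. The heap therefore costs $O(D\log D)$ in expectation.

With probability at least $1-D(k_0-1)/n\ge3/4$, the set $F_{k_0-1}$ misses $\Delta$. In that case Lemma 4.7 gives $V(Q)=\emptyset$ after stage $k_0$, and only the final fixing remains. By Markov's inequality and the accounting in Proposition 4.1, the algorithm finishes within time $B$ with probability at least $1/2$, where $B=O(D\log^2D)$, or $B=O(D\log D)$ in the monotone case.

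Finally, make independent attempts with time limits $\lceil(3/2)^r\rceil$, for $r=0,1,\dots$, undoing the changes after each failure. Once the limit exceeds $B$, each attempt succeeds with probability at least $1/2$. The expected total time is $O\bigl(B\sum_{r\ge0}(3/4)^r\bigr)=O(B)$. In the query model, use limits on the number of queries instead. □

In particular, suppose that $b$ gates or inputs of a bounded network in a stable configuration are changed at once, with the gates remaining non-expansive. The violated links can be listed in time $O(b)$. If the new network has a stable configuration, one is found in expected time $O(b+D\log^2D)$.

## 5. All stable configurations

Feder showed that the stable configurations are the solutions of an instance of 2-SATISFIABILITY [5]. In [6] this instance is obtained from $O(m)$ network evaluations. To keep the time nearly linear, we construct it directly from one stable configuration. The procedure is an adaptation of the search for rotations in stable matching [10].

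**Lemma 5.1.** *Given a stable configuration of a bounded network, an instance of 2-SATISFIABILITY whose solutions are the fixed points of $h$ can be constructed in time $O(m)$.*

**Proof.** Represent an assignment by the set of links where it differs from the given one, so that $h(\emptyset)=\emptyset$. Let $L_g$ be the set of links read by the gate $g$. Then $h(X)=\bigcup_gh(X\cap L_g)$. If $h(X)=X$, comparing distances to $\emptyset$ and to $X$ gives
$$h(B)\subseteq X\quad\text{and}\quad|h(B)|=|B|\qquad(B\subseteq X).\tag{5}$$

We shall classify each link as *dead* or *marked*. Dead links belong to no fixed point. Marked links form the cycles of a permutation $\tau$, where $\tau(i)$ is an output of the gate that reads $i$. Every fixed point contains all or none of each cycle.

Let $i\in L_g$ be unclassified. Start with $B=\{i\}$. As long as $h(B)$ contains $\tau(b)$ for a marked link $b\notin B$, add $b$ to $B$. This keeps $B\subseteq L_g$ and takes constant time. By (5), every fixed point containing $i$ contains $B$ and $h(B)$. If at the end $|h(B)|<|B|$, then $i$ is dead. Otherwise, at most $|B|-1$ elements of $h(B)$ are marked. We then obtain an unmarked output $j$ of $g$ that belongs to every fixed point containing $i$.

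Follow these implications with a stack of unclassified links, applying the test to the top link $i$. If $i$ or $j$ is dead, declare the whole stack dead and empty it. If $j$ is on the stack, pop and mark the resulting cycle of implications. Otherwise, push $j$. When the stack is empty, push any unclassified link. Each link is pushed once, so the total time is $O(m)$.

Now $X$ is a fixed point if and only if it consists of marked links, $\tau(X)=X$, and
$$h(X\cap L_g)=\tau(X\cap L_g)\qquad\text{for every gate }g.$$
The first two conditions are given by $O(m)$ clauses of at most two literals.

For the third, suppose that $B_1,B_2,B_3$ are sets of marked links in $L_g$ with $h(B_r)=\tau(B_r)$. Let $B$ be their coordinatewise majority. Then
$$\sum_rd(h(B),\tau(B_r))\le\sum_rd(B,B_r)=\sum_rd(\tau(B),\tau(B_r)).$$
The majority of three points uniquely minimizes the sum of the distances to them, so $h(B)=\tau(B)$. A boolean relation closed under majority is the conjunction of the clauses of at most two literals that it implies [16]. For each gate, these clauses can be listed in constant time. □

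Together with Theorem 4.4, this gives:

**Theorem 5.2.** *For a bounded network of $m$ gates, one can decide whether a stable configuration exists and, if so, describe all of them by an instance of 2-SATISFIABILITY with $O(m)$ clauses, in expected time $O(m\log m)$.*

## 6. Restoring a stable matching

Each person $i$ has a strict preference list of length $\lambda_i$, and acceptability is mutual. We assume that the lists are in memory as arrays, and that the entry for $i'$ in the list of $i$ points to the entry for $i$ in the list of $i'$. A pair *blocks* a matching $M$ if both its members prefer each other to their situation in $M$. The matching is *stable* if no pair blocks it.

Let $r_M(i)$ be the position of the partner of $i$ in the list of $i$, or $\lambda_i+1$ if $i$ is single.

**Definition 6.1.** The *rank distance* between matchings $M$ and $M'$ is $\sum_i|r_M(i)-r_{M'}(i)|$.

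We use the network of Subramanian [18], as presented in [6]. It has a coordinate $(i,p)$ for $0\le p\le\lambda_i$, and the inputs $(i,0)$ are set to 1. Suppose that $i'$ has position $p$ in the list of $i$, and $i$ has position $p'$ in the list of $i'$. This pair has the non-expansive gate
$$X(x_1,x_2)=(x_1\wedge\neg x_2,\ x_2\wedge\neg x_1),$$
with inputs $(i,p-1),(i',p'-1)$ and outputs $(i,p),(i',p')$.

For any matching $M$, let $z(M)$ give $(i,p)$ the value 1 exactly when $p<r_M(i)$. The stable configurations are precisely the $z(M)$ with $M$ stable, and the pairs of such an $M$ are those whose gates have both inputs equal to 1 [18]. In the marriage case, exchanging 0 and 1 on the women's coordinates turns each gate into $(x_1\wedge x_2,\ x_1\vee x_2)$, so the network is monotone.

For an arbitrary $M$, a gate has both inputs equal to 1 in $z(M)$ exactly when its pair belongs to $M$ or blocks $M$. The gate equation fails only for the blocking pairs. So the violated links can be listed from the blocking pairs.

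Let $M^*$ be a stable matching at rank distance $D$ from $M$. Then $z(M)$ and $z(M^*)$ differ on at most $D$ links. A pair that blocks $M$ does not block $M^*$. Hence, for one of its members $i$, the position $p$ of the other satisfies $r_{M^*}(i)\le p<r_M(i)$. It follows that $M$ has at most $D$ blocking pairs. We can now apply Theorem 4.10. Every pair that enters or leaves the matching either blocked $M$ or has a gate with a changed input, so the changes can be reported within the same time.

We may also start with no matching at all, by giving every link the value 0. Then only the gates that read an input $(i,0)$ can have violated outputs, and the distance to $z(M^*)$ is at most $\sum_ir_{M^*}(i)$. We have proved:

**Theorem 6.2.** *Consider an instance of the roommates problem that has a stable matching, with its preference lists stored as above.*

(i) *Given an unstable matching $M$ and the list of its blocking pairs, $M$ can be changed into a stable matching in expected time $O(D\log^2D)$, where $D$ is the rank distance from $M$ to the nearest stable matching.*

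(ii) *For the marriage problem, the expected time in* (i) *is $O(D\log D)$.*

(iii) *With no initial matching, a stable matching can be found in expected time $O(C\log^2C)$, where $C$ is the minimum of $\sum_ir_{M^*}(i)$ over the stable matchings $M^*$.*

The list of blocking pairs cannot be omitted from (i) and (ii). Without it, even verifying that a marriage is stable takes time nearly quadratic in the number of people [9].

## References

[1] H. Ackermann, P.W. Goldberg, V.S. Mirrokni, H. Röglin, B. Vöcking, Uncoordinated two-sided matching markets, SIAM J. Comput. 40 (2011) 92–106.

[2] H.-J. Bandelt, M. van de Vel, A fixed cube theorem for median graphs, Discrete Math. 67 (1987) 129–137.

[3] R. Bredereck, J. Chen, D. Knop, J. Luo, R. Niedermeier, Adapting stable matchings to evolving preferences, in: Proc. 34th AAAI Conference on Artificial Intelligence, 2020.

[4] Computing fixed points of $\ell_1$-contractions in polynomial time, preprint, arXiv:2612.23939, 2026.

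[5] T. Feder, Stable Networks and Product Graphs, Doctoral Dissertation, Stanford University, 1991; Mem. Amer. Math. Soc. 116 (555) (1995).

[6] T. Feder, N. Megiddo, S.A. Plotkin, A sublinear parallel algorithm for stable matching, Theoret. Comput. Sci. 233 (2000) 297–308.

[7] J. Foniok, K. Fukuda, B. Gärtner, H.-J. Lüthi, Pivoting in linear complementarity: two polynomial-time cases, Discrete Comput. Geom. 42 (2009) 187–205.

[8] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001) 569–590.

[9] Y.A. Gonczarowski, N. Nisan, R. Ostrovsky, W. Rosenbaum, A stable marriage requires communication, Games Econom. Behav. 118 (2019) 626–647.

[10] D. Gusfield, R.W. Irving, The Stable Marriage Problem: Structure and Algorithms, MIT Press, Cambridge, MA, 1989.

[11] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.

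[12] E. Mayr, A. Subramanian, The complexity of circuit value and network stability, J. Comput. System Sci. 44 (1992) 302–323.

[13] K.G. Murty, Note on a Bard-type scheme for solving the complementarity problem, Opsearch 11 (1974) 123–130.

[14] G. Ramalingam, T. Reps, On the computational complexity of dynamic graph problems, Theoret. Comput. Sci. 158 (1996) 233–277.

[15] A.E. Roth, J.H. Vande Vate, Random paths to stability in two-sided matching, Econometrica 58 (1990) 1475–1480.

[16] T.J. Schaefer, The complexity of satisfiability problems, in: Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.

[17] R. Seidel, Backwards analysis of randomized geometric algorithms, in: J. Pach (Ed.), New Trends in Discrete and Computational Geometry, Springer, Berlin, 1993, pp. 37–67.

[18] A. Subramanian, A new approach to stable matching problems, SIAM J. Comput. 23 (1994) 671–700.

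[19] J.J.M. Tan, A necessary and sufficient condition for the existence of a complete stable matching, J. Algorithms 12 (1991) 154–178.
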